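# A Short Proof of the Elicitation Complexity Bounds for Bayes Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes risk of a loss is its smallest expected value, viewed as a function of the distribution. Frongillo and Kash showed that a Bayes risk can be elicited together with the corresponding minimizer, and that its elicitation complexity equals that of the minimizer or exceeds it by one. We prove their theorem in full generality from two identities, each expressing a quantity as a sum of nonnegative terms. The proof uses no convex analysis and no outside results. We also prove their tight bound for identifiable properties by exhibiting $k+1$ linearly independent vectors, in place of an argument with quotient spaces.

## 1. Introduction

A statistic can be estimated by minimizing an average loss when it is the unique minimizer of the corresponding expected loss. Such statistics are called elicitable, and their study goes back to Savage (1971) and Osband (1985); see also Gneiting (2011). Many statistics, including the variance and expected shortfall, are not elicitable but can be computed from an elicitable vector. Elicitation complexity, introduced by Lambert et al. (2008) and generalized by Frongillo and Kash (2021), measures how long that vector must be.

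The main theorem of Frongillo and Kash (2021), henceforth FK, determines this number to within one for Bayes risks. Its upper bound extends a construction of Fissler and Ziegel (2016). Brehmer (2017, Proposition 4.14) obtained a similar result independently, and FK trace an earlier version to Grünwald (1999). The lower bound rests on a strict concavity lemma, which FK derive from three lemmas on subgradients and a characterization theorem (Frongillo and Kash, 2014). Further arguments with spans and quotient spaces make the bound tight for identifiable properties. Finocchiaro et al. (2021) give an analogous lower bound for convex losses.

The closest simplification we know is due to Jia (2026, Lemma 5). In a study of central moments, Jia proves a finite-dimensional form of the strict concavity lemma by evaluating the optimal report for a midpoint at the two endpoints. Our lower bound uses the same averaging step, and we claim no novelty for it. Jia's paper does not reprove the theorem or its tight form.

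This note gives a complete proof of both. After stating them (§2) and working through the variance (§3), we obtain the upper bound from one identity (§4.1), the lower bound from a second (§4.2), and the tight bound from one dimension count (§4.3). We then compare the proof with the earlier arguments (§5).

## 2. Setting and Main Result

### 2.1 Preliminaries

The definitions are those of FK. Fix a convex set $\mathcal P$ of probability measures on an outcome space $\mathcal Y$. A *property* is a map $\Gamma:\mathcal P\to\mathcal R$ into a set of reports. Its *level sets* are $\Gamma_a=\{p\in\mathcal P:\Gamma(p)=a\}$.

A *loss* is a function $L:\mathcal R\times\mathcal Y\to\mathbb R$ with each $L(a,\cdot)$ integrable under every $p\in\mathcal P$. We write $L(a,p)=\mathbb E_p[L(a,Y)]$, which is affine in $p$, and use the same notation for vector-valued functions.

**Definition 1.** A loss $L$ *weakly elicits* $\Gamma$ if $\Gamma(p)$ minimizes $L(\cdot,p)$ for every $p\in\mathcal P$. It *elicits* $\Gamma$ if $\Gamma(p)$ is always the only minimizer. Its *Bayes risk* is $\underline L(p)=\inf_a L(a,p)$.

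Thus $L$ elicits $\Gamma$ precisely when, for all $a$ and $p$,

$$L(a,p)-\underline L(p)\ge 0,\qquad\text{with equality if and only if } a=\Gamma(p). \tag{1}$$

### 2.2 Elicitation Complexity

A property $\hat\Gamma$ *refines* $\Gamma$ if $\Gamma=f\circ\hat\Gamma$ for some map $f$. Equivalently, $\hat\Gamma(p)=\hat\Gamma(q)$ implies $\Gamma(p)=\Gamma(q)$. Indeed, given this implication, one can set $f(\hat\Gamma(p))=\Gamma(p)$ and extend $f$ arbitrarily.

**Definition 2.** For a class $\mathcal C$ of properties, the *elicitation complexity* $\mathrm{elic}_{\mathcal C}(\Gamma)$ is the least $\ell\in\mathbb N\cup\{\infty\}$ such that some elicitable $\hat\Gamma:\mathcal P\to\mathbb R^\ell$ in $\mathcal C$ refines $\Gamma$. It is undefined if there is no such $\ell$.

Here $\infty$ means countably infinite, and $\infty+1=\infty$. We identify $\mathbb R\times\mathbb R^\infty$ with $\mathbb R^\infty$ by prepending a coordinate. It makes no difference below whether $\mathbb R^\infty$ denotes all sequences or only the square-summable ones.

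### 2.3 Main Result

**Theorem 1** (FK, Theorem 1). *Suppose $L:\mathbb R^k\times\mathcal Y\to\mathbb R$ elicits $\Gamma:\mathcal P\to\mathbb R^k$, where $k\in\mathbb N\cup\{\infty\}$.*

*(i) Let $L'$ weakly elicit $\Gamma$, let $h:\mathbb R\to(0,\infty)$ be strictly decreasing, and put $H(r)=\int_0^r h(x)\,dx$. Then the pair $(\underline L,\Gamma)$ is elicited by*

$$L^*((r,a),y)=L'(a,y)+H(r)+h(r)\{L(a,y)-r\}.$$

*(ii) For every class $\mathcal C$ with $(\underline L,\Gamma)\in\mathcal C$ and $\mathrm{elic}_{\mathcal C}(\Gamma)=k$, we have $\mathrm{elic}_{\mathcal C}(\underline L)\in\{k,k+1\}$.*

### 2.4 Classes of Properties

The applications in FK mostly require deciding between $k$ and $k+1$. This is possible for properties whose level sets are cut out by linear equations.

**Definition 3.** A function $V:\Gamma(\mathcal P)\times\mathcal Y\to\mathbb R^k$, integrable in its second argument under every $p\in\mathcal P$, *identifies* $\Gamma:\mathcal P\to\mathbb R^k$ if
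$$V(a,p)=0\iff\Gamma(p)=a$$
for all $a\in\Gamma(\mathcal P)$ and $p\in\mathcal P$. The class of all properties having such a function is denoted $\mathcal I$.

**Proposition 1** (FK, Proposition 3). *Suppose $L$ elicits and $V$ identifies $\Gamma:\mathcal P\to\mathbb R^k$, where $k\in\mathbb N$. Suppose that for some $a\in\Gamma(\mathcal P)$, the origin is interior to $\{V(a,p):p\in\mathcal P\}$ and $\underline L$ is not constant on $\Gamma_a$. Then $\mathrm{elic}_{\mathcal C}(\underline L)=k+1$ for $\mathcal C=\mathcal I$, and for every $\mathcal C\subseteq\mathcal I$ containing $(\underline L,\Gamma)$.*

## 3. Example: The Variance

Each step of the proof is visible for the variance, although §4 does not depend on this example. Let $\mathcal P$ consist of the distributions on $\mathbb R$ with finite second moment. The loss $L(a,y)=(a-y)^2$ elicits the mean $\mu_p$, and its Bayes risk is the variance $v_p$.

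Take $L'=0$ and $h(r)=e^{-r}$. Reporting $(r,a)$ instead of $(v_p,\mu_p)$ raises the expected value of $L^*$ by
$$e^{-r}(a-\mu_p)^2+e^{-r}\{e^{r-v_p}-1-(r-v_p)\}.$$
The first term penalizes a wrong mean and the second a wrong variance, so the pair is elicited.

Next, the midpoint $m=(p+q)/2$ satisfies $2v_m-v_p-v_q=(\mu_p-\mu_q)^2/2$. If an elicitable property agrees at $p$ and $q$, it takes the same value at $m$. If it also determines the variance, the left side vanishes, so it determines the mean as well.

Finally, at a distribution with support $\{-1,0,1\}$, small shifts of mass move the mean and variance independently. One linear equation cannot fix both, which explains why $\mathrm{elic}_{\mathcal I}(v)=2$.

## 4. Eliciting the Bayes Risk

### 4.1 Upper Bound

*Proof of Theorem 1(i).* Since $h$ is monotone, $H$ is well defined. Each $L^*((r,a),\cdot)$ is a linear combination of integrable functions, so $L^*$ is a loss.

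Fix $p\in\mathcal P$, and put $a^*=\Gamma(p)$ and $r^*=\underline L(p)=L(a^*,p)$. Then $L^*((r^*,a^*),p)=L'(a^*,p)+H(r^*)$, and subtracting gives

$$
\begin{aligned}
&L^*((r,a),p)-L^*((r^*,a^*),p)\\
&\qquad=\{L'(a,p)-L'(a^*,p)\}+h(r)\{L(a,p)-\underline L(p)\}+\int_{r^*}^{r}\{h(x)-h(r)\}\,dx .
\end{aligned}\tag{2}
$$

The first term is nonnegative because $L'$ weakly elicits $\Gamma$. By (1) and $h>0$, the second is zero for $a=a^*$ and positive otherwise. The third is zero for $r=r^*$ and positive otherwise: if $r>r^*$ the integrand is positive between the limits, and if $r<r^*$ it is negative and the limits are reversed. Hence $(r^*,a^*)$ is the unique minimizer. ∎

The integral in (2) is the excess loss of Savage's (1971) scores for a mean. FK use the positivity of the coefficient of $L$ in a similar way when treating linear combinations of Bayes risks (their Appendix B.1).

**Remark 1.** The identity also covers set-valued minimizers. Suppose $\Gamma(p)$ is the nonempty set of minimizers of $L(\cdot,p)$, and each of them minimizes $L'(\cdot,p)$. Taking any $a^*\in\Gamma(p)$ in (2) shows that the minimizers of $L^*(\cdot,p)$ form the set $\{\underline L(p)\}\times\Gamma(p)$.

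### 4.2 Lower Bound

The following statement appears within the proof of Theorem 4 of FK. We prove it by combining Osband's (1985) observation on level sets with the averaging step used by Jia (2026).

**Lemma 1.** *If $L$ elicits $\Gamma$, then every elicitable property $\hat\Gamma$ that refines $\underline L$ also refines $\Gamma$.*

*Proof.* Let $\hat L$ elicit $\hat\Gamma$, suppose $\hat\Gamma(p)=\hat\Gamma(q)=u$, and put $m=(p+q)/2$. The report $u$ minimizes both $\hat L(\cdot,p)$ and $\hat L(\cdot,q)$, hence also their average $\hat L(\cdot,m)$. So $\hat\Gamma(m)=u$, and therefore $\underline L(p)=\underline L(q)=\underline L(m)$. For $a=\Gamma(m)$,

$$\{L(a,p)-\underline L(p)\}+\{L(a,q)-\underline L(q)\}=2\{L(a,m)-\underline L(m)\}=0. \tag{3}$$

By (1), both terms on the left vanish, and $\Gamma(p)=a=\Gamma(q)$. ∎

*Proof of Theorem 1(ii).* The pair $(\underline L,\Gamma):\mathcal P\to\mathbb R^{k+1}$ lies in $\mathcal C$, refines $\underline L$, and is elicitable by part (i). Thus $\mathrm{elic}_{\mathcal C}(\underline L)$ is defined and is at most $k+1$. Any elicitable $\hat\Gamma:\mathcal P\to\mathbb R^\ell$ in $\mathcal C$ that refines $\underline L$ also refines $\Gamma$ by Lemma 1, so $\ell\ge\mathrm{elic}_{\mathcal C}(\Gamma)=k$. ∎

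This completes the proof of the main theorem. No step requires $k$ to be finite or $h$ to be continuous.

### 4.3 Bounds for Identifiable Properties

Counting the directions in which a distribution can be perturbed is an established source of lower bounds (Agarwal and Agarwal, 2015; Ramaswamy and Agarwal, 2016). FK perturb the weights of a finite mixture to show that $k$ dimensions are needed, and then exclude equality by a separate argument. We instead include two distributions with different Bayes risks in the mixture, so that one count gives $k+1$.

*Proof of Proposition 1.* As FK observe, the function $(L(b,y)-r,\,V(b,y))$ of the report $(r,b)$ identifies $(\underline L,\Gamma)$: its expectation vanishes exactly when $b=\Gamma(p)$ and $r=L(b,p)$. With Theorem 1(i), this gives the upper bound $k+1$ for all the classes in the statement.

For the lower bound, let $\hat\Gamma:\mathcal P\to\mathbb R^\ell$ be elicitable, be identified by $\hat V$, and refine $\underline L$. Choose $p_0,q_0\in\Gamma_a$ with $\underline L(p_0)\ne\underline L(q_0)$. By the interior assumption, there are $\varepsilon>0$ and $p_j,q_j\in\mathcal P$ with
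$$V(a,p_j)=\varepsilon e_j,\qquad V(a,q_j)=-\varepsilon e_j\qquad(j=1,\dots,k),$$
where $e_1,\dots,e_k$ is the standard basis. Let $m$ be the average of $p_0,q_0,\dots,p_k,q_k$. Then $V(a,m)=0$, so $\Gamma(m)=a$. Put $u=\hat\Gamma(m)$. It suffices to show that the $k+1$ vectors
$$w_j=\hat V(u,p_j)-\hat V(u,q_j)\in\mathbb R^\ell\qquad(j=0,\dots,k)$$
are linearly independent.

Suppose $\sum_j t_jw_j=0$, and rescale so that every $|t_j|\le 1/(2k+2)$. Then
$$p=m+\sum_{j=0}^k t_j(p_j-q_j)$$
is a mixture of the $p_j$ and $q_j$, so it lies in $\mathcal P$. Since $\hat V(u,p)=0$, we have $\hat\Gamma(p)=\hat\Gamma(m)$. Hence $\underline L(p)=\underline L(m)$, and $\Gamma(p)=a$ by Lemma 1. It follows that
$$0=V(a,p)=2\varepsilon\,(t_1,\dots,t_k).$$
Now only $t_0$ remains. As $a$ is optimal for each of $p,m,p_0,q_0$,
$$0=\underline L(p)-\underline L(m)=L(a,p)-L(a,m)=t_0\{\underline L(p_0)-\underline L(q_0)\}.$$
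So $t_0=0$ as well, and $\ell\ge k+1$. ∎

## 5. Discussion and Open Questions

The table shows what each step replaces. Numbering follows the arXiv version of FK.

| Step | Proof in FK | Proof here |
|---|---|---|
| Upper bound | A subgradient inequality and two successive optimizations (Theorem 3), with $L'$ added afterwards (Corollary 6) | Identity (2), which includes $L'$ |
| Lower bound | Strict concavity (Lemma 8), via Lemmas 11–13 and the characterization in Frongillo and Kash (2014) | Identity (3) |
| Tight bound | A dimension bound and its equality case (Lemma 10), a spanning lemma proved in a quotient space (Lemma 14), and two isomorphism theorems (Corollary 7) | Linear independence of $w_0,\dots,w_k$ |

The shortest proof we could assemble from earlier work is that of FK with Jia's argument substituted for their Lemma 8. Compared with that proof, the second row contains no new idea; it carries the same step over to general $\mathcal P$. The first row is a modest saving, which removes the remaining convex analysis and the auxiliary theorem. The largest saving is in the third row, which Jia's lemma does not address. There the equality case, the spanning lemma and the quotient spaces all disappear.

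The mixture in Lemma 1 cannot be avoided. On the non-convex set of point masses $\{\delta_0,\delta_1\}$, a constant property determines the variance but not the mean. On the other hand, the proof of Theorem 1 needs only that $\mathcal P$ be closed under midpoints.

The count in §4.3 relies on linear equations for the level sets. Finocchiaro et al. (2021) obtain suitable equations for convex losses under assumptions on the outcome space and the supports. It is natural to ask which other classes outside $\mathcal I$ admit an equally short decision between $k$ and $k+1$.
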